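# Exact recovery of the data from finite-order density estimators on the circle and the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiadis and Percival made spectral density estimators on the circle and the sphere computable by cutting their series at a degree $N$. We ask when the resulting estimator determines the $n$ observations behind it. On the sphere this has probability one if $N^2+2N>2n$, and probability zero otherwise. On $\mathbb S^d$ the condition is $D>dn$, where $D$ is the number of nonconstant harmonics retained, provided that $N$ exceeds an explicit constant depending on $d$. This goes beyond the limit $D+1\ge(d+1)n$ of recovery methods that treat the weights of the points as unknown. Below the threshold, for densities bounded away from zero, the best test of whether a given point belongs to the sample has advantage of exact order $\min\{1,\sqrt{D/n}\}$. With the cutoff of Georgiadis and Percival and a large sample on the sphere, the estimator contains the whole sample when the smoothness parameter is below $2/3$. Above $2/3$ it asymptotically hides each observation. On the circle the critical smoothness is $1/5$.

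## 1. Introduction

Let $X$ be a random variable with an unknown density $f$, and let $X_1,\dots,X_n$ be independent observations of it. A *density estimator* turns these observations into a function. This function is usually regarded as a summary. It is stored or published in place of the data, and smoothing is expected to have erased the individual points.

For observations on a sphere, kernel estimators go back to Hall, Watson and Cabrera [16]. Needlet estimators were studied in [3], and kernels built from the Laplacian in [10]. The last of these are infinite series. Georgiadis and Percival [15] replaced them by *finite-order* estimators, which on $\mathbb S^2$ are proportional to

$$
\frac1n\sum_{i=1}^n\sum_{\ell=0}^{N}(2\ell+1)\,g\big(h\sqrt{\ell(\ell+1)}\big)P_\ell(\langle x,X_i\rangle).
$$

Here $P_\ell$ are the Legendre polynomials, $h$ is a bandwidth, and the recommended symbol $g$ is positive. They found a cutoff $N=N_s$ that preserves the optimal rate for densities of smoothness $s$.

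Truncation has a second effect. The full series lists every harmonic coefficient of the empirical measure, so it always determines the sample. The finite-order estimator consists of only $N^2+2N$ numbers.

*Question:* At which order does the estimator become a copy of the data, and how much does it reveal about one observation before that happens?

We answer the first part exactly. On $\mathbb S^2$ the estimator almost surely determines the sample if $N^2+2N>2n$, and almost surely fails to do so otherwise. Thus one coefficient more than the number of unknown coordinates is necessary and sufficient. Section 3 contains this result and its version for $\mathbb S^d$.

The closest earlier work recovers atomic measures with *unknown weights*. It includes convex programming for separated points [5], Prony's method on the sphere [22], and the theory of secant varieties [2, 6, 9]. On $\mathbb S^2$ such a measure has $3n$ parameters, so none of these approaches can succeed for $n>(N+1)^2/3$. An empirical measure has equal weights, and we show that this raises the limit to about $(N+1)^2/2$. It is also known that $dn+1$ randomly chosen invariants identify a generic configuration of $n$ points in $\mathbb R^d$ [14]. That result does not apply here, since the estimator prescribes the invariants.

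We then turn to the second part of the question, in the form of *membership testing*. For vectors of $D$ empirical means with independent coordinates, the scale $D\asymp n$ is familiar from [13, 19, 23]. Our $D$ coordinates are all functions of a single point of $\mathbb S^d$, so their law is singular, and a test may exploit the algebraic relations among them. Section 4 shows that these relations gain at most a constant factor over a simple linear statistic.

Section 5 applies both results to the cutoff and the datasets of [15], and Section 6 concludes. The proofs of the new results are in Section 7 (the Appendix).

### Notation

We write $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ for the usual floor and ceiling, and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and, where it appears, on a lower bound $\delta$ for $f$. The relation $a\asymp b$ means $cb\le a\le Cb$.

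## 2. Background

### 2.1. The geometry and the spherical harmonics

Let $\rho$ be the geodesic distance on $\mathbb S^d\subset\mathbb R^{d+1}$, and let $\sigma$ be the surface measure normalized to mass one. Densities are taken with respect to $\sigma$. The polynomials of degree at most $N\ge1$, restricted to $\mathbb S^d$, form a space $\Pi_N$ of dimension $D+1$, where

$$
D=\binom{N+d}{d}+\binom{N+d-1}{d}-1\asymp N^d .
$$

So $D=2N$ on the circle and $D=N^2+2N$ on the sphere.

Let $Y=(Y_1,\dots,Y_D)$ list real orthonormal spherical harmonics of degrees $\ell_j\in\{1,\dots,N\}$. Their Laplace eigenvalues are $\lambda_j=\ell_j(\ell_j+d-1)$. Let $A(x)$ be the matrix whose rows are the tangential gradients $\lambda_j^{-1/2}\nabla Y_j(x)$. Green's formula and rotation invariance give

$$
|Y(x)|^2=D,\qquad \int AA^{\top}d\sigma=I_D,\qquad \operatorname{tr}A(x)A(x)^{\top}=D. \tag{2.1}
$$

Put $\beta(x,y)=1+N\rho(x,y)$, so that $\beta(x,z)\le\beta(x,y)\beta(y,z)$. The space $\Pi_{2N}$ is reproduced by a kernel bounded in absolute value by $CN^d\beta^{-2d-2}$; see [12, Section 2.6]. Hence every nonnegative $F\in\Pi_{2N}$ satisfies

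$$
F(y)\le C\beta(x,y)^{2d+2}F^*(x),\qquad\text{where}\quad F^*(x):=N^d\int F(z)\,\beta(x,z)^{-2d-2}d\sigma(z). \tag{2.2}
$$

### 2.2. Finite-order estimators

For $x=(x_1,\dots,x_n)\in(\mathbb S^d)^n$ define

$$
M_n(x)=Y(x_1)+\dots+Y(x_n)\in\mathbb R^D .
$$

In our normalization, the estimator of [15] is

$$
\widehat f=1+\frac1n\sum_{j=1}^D g\big(h\sqrt{\lambda_j}\big)\,M_n(X_1,\dots,X_n)_j\,Y_j .
$$

We use the same formula for every $d$. We assume that $n$, $h$ and $g$ are known and that none of these $D$ multipliers vanishes. This holds for the symbols $g_r(t)=(1+|t|^r)^{-1}$ used in [15]. Knowing $\widehat f$ is then the same as knowing $M_n(X_1,\dots,X_n)$.

We call $x\in(\mathbb S^d)^n$ *recoverable* if every $x'\in(\mathbb S^d)^n$ with $M_n(x')=M_n(x)$ is a permutation of $x$. Any subtuple of a recoverable tuple is recoverable.

### 2.3. The case of the circle

On the circle the answer follows from classical identities, which we recall.

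**Proposition 2.1.** *Let $d=1$. Almost every $x$ is recoverable if $n\le2N$, and almost no $x$ is recoverable if $n>2N$.*

Regard the points as complex numbers of modulus one, with elementary symmetric functions $e_k$. Newton's identities give $e_1,\dots,e_N$ from $M_n$, which settles the case $n\le N$. Moreover, $e_{n-k}=e_n\overline{e_k}$. If $N<n\le2N$ and $e_{n-N}\ne0$, this relation gives $e_n$ and then all the remaining $e_k$. If $n>2N$, the analytic map $M_n$ has constant rank less than $n$ near almost every point, so its fibres there have positive dimension.

## 3. Exact recovery of the sample

For $d\ge2$ the threshold is again given by a count of parameters, but the case of equality behaves differently.

**Theorem 3.1.** *Let $d\ge2$, and let $X_1,\dots,X_n$ be independent with any density on $\mathbb S^d$.*

*(a) If $dn\ge D$, the sample is almost surely not recoverable.*

*(b) Assume that $d=2$ or $N\ge d\cdot d!$. If $dn<D$, the sample is almost surely recoverable.*

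*(c) For every $d\ge2$ and $N\ge3$, the sample is almost surely recoverable if $n\le D/d-\binom{d+1}2$.*

Along the way we solve an interpolation problem. The Alexander–Hirschowitz theorem [2] concerns polynomials that vanish together with their gradient at generic points. With equal weights only the gradient is constrained, and the critical values are free.

**Theorem 3.2.** *Assume that $d\le2$ or $N\ge d\cdot d!$. For every $n$ and almost every $x\in(\mathbb S^d)^n$, the space*

$$
\{p\in\Pi_N:\nabla p(x_1)=\dots=\nabla p(x_n)=0\}\big/\{\text{constants}\}
$$

*has dimension $\max\{D-dn,0\}$. Equivalently, the differential of $M_n$ has rank $\min\{dn,D\}$ almost everywhere.*

**Remark 3.1.** (a) The exceptional null set cannot be removed. Two regular $n$-gons on the same great circle give the same estimator for every $N<n$.

(b) The equality of the weights is essential. Consider the map sending $n$ points and $n$ positive weights to the $D+1$ moments of the corresponding measure. Its rank does not depend on the weights, so it is locally constant at almost every empirical measure. If $(d+1)n>D+1$, a continuum of positive $n$-atomic measures therefore share the moments of the sample.

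(c) Some restriction on $N$ is needed in high dimension. Take $d=n=5$ and $N=2$, so that $dn=25<26=D$. Write the points as the columns of a matrix $Z$. The antisymmetric $5\times5$ matrices $B$ with $B\mathbf 1=0$ form a space of dimension six, and the variation $ZB$ preserves $Z\mathbf 1$ and $ZZ^\top$ to first order. Tangency to the sphere imposes at most four conditions on $B$. Hence $M_n$ has rank less than $dn$, and almost no sample is recoverable.

## 4. Detection of a single observation

Let $X_0$ be a further observation with density $f$, not used in the estimator. We measure what $\widehat f$ reveals about one member of the sample by

$$
\Delta_{n,N}:=d_{\rm TV}\big(\operatorname{Law}(X_1,\widehat f),\ \operatorname{Law}(X_0,\widehat f)\big).
$$

Suppose that a test is shown the estimator and a point, and must decide whether the point was in the sample. Then $\Delta_{n,N}$ is the largest possible difference between its power and its size.

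**Theorem 4.1.** *Let $d\ge1$ and $f\ge\delta>0$.*

*(a) For all $n,N\ge1$,*

$$
\Delta_{n,N}\asymp\min\Big\{1,\sqrt{D/n}\Big\}.
$$

*(b) Assume that $d\le2$ or $N\ge d\cdot d!$. Then $\Delta_{n,N}=1$ if and only if $d(n-1)<D$.*

No smoothness or upper bound is required of $f$.

The upper bound in (a) rests on a sampling inequality that may be useful elsewhere. Ordinary Marcinkiewicz–Zygmund inequalities need about $D\log D$ random points, because a smaller sample leaves holes; see [4]. We use only $O(D)$ points, and allow a weight that is small near the holes.

**Lemma 4.2.** *There are constants $C_0,C$, depending only on $d$, with the following property. Let $X_1,\dots,X_m$ be independent and uniform on $\mathbb S^d$, where $m=\lceil C_0N^d\rceil$. With probability at least $1/2$, there is a continuous function $\omega>0$ with $\int\omega^{-1}d\sigma\le C$ such that*

$$
\int F\omega\,d\sigma\le\frac1m\sum_{i=1}^mF(X_i)\qquad\text{for every nonnegative }F\in\Pi_{2N}.
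$$

## 5. Case studies

### 5.1. The recommended cutoff

For $d\in\{1,2\}$ and smoothness $s>0$, the choices in [15, Section 3] are $g=g_r$, with $r=2d+2+\lfloor s\rfloor$, and

$$
N_s=\Big\lceil\big(d\pi(r-d)\big)^{-1/(r-d)}\,n^{\alpha/d}\Big\rceil,\qquad \alpha=\frac{d(s+r)}{(2s+d)(r-d)} .
$$

**Corollary 5.1.** *Let $f\ge\delta>0$ and $N=N_s$. Put $s^*=1/5$ on the circle and $s^*=2/3$ on the sphere. For all large $n$:*

*(a) if $s<s^*$, the sample is almost surely recoverable;*

*(b) if $s\ge s^*$, it is almost surely not recoverable, and $\Delta_{n,N}\asymp n^{-(1-\alpha)/2}$. This tends to zero exactly when $s>s^*$.*

**Remark 5.1.** Rate optimality does not force the disclosure in (a). Take a smooth even symbol that equals one near the origin and is supported in $[-1,1]$, with $h=n^{-1/(2s+d)}$. The series then stops at a degree $N\le1/h$, and it is rate-optimal by [15, Theorem 2.1]. This estimator is a function of $M_n$, so Theorem 4.1 bounds the advantage of every test by $Cn^{-s/(2s+d)}$.

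### 5.2. The four datasets

The table compares the cutoffs in [15, Section 6] with our thresholds. The cutoff for the stars is computed from the reported value $s=1$.

| Dataset | $d$ | $n$ | $N_s$ | $D$ | Least $N$ giving recovery |
|---|---|---|---|---|---|
| Honeybees | 1 | 691 | 14 | 28 | 346 |
| Precipitation | 1 | 1455 | 6 | 12 | 728 |
| Earthquakes | 2 | 1630 | 92 | 8648 | 57 |
| Stars | 2 | 9096 | 20 | 440 | 134 |

Three of the estimators lie far below the threshold. In the continuous model and with exact coefficients, the earthquake estimator determines all 1630 epicentres. It would do so already at degree 57, and not at degree 56. A method with unknown weights needs degree at least 69.

## 6. Conclusion

A finite-order estimator with $D=o(n)$ coefficients asymptotically hides each observation. On the sphere it identifies members without error exactly when $D>2n-2$, and it determines the whole sample exactly when $D>2n$.

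Two questions remain open. First, Theorem 3.1 is a uniqueness statement. It gives neither an efficient algorithm near the threshold nor the number of digits that recovery requires. Second, for $d\ge3$ and $3\le N<d\cdot d!$, it locates the critical sample size only to within $\binom{d+1}2$.

## 7. Appendix

### 7.1. Preparations for Theorems 3.1 and 3.2

We work on the complex quadric $Q=\{z\in\mathbb C^{d+1}:\sum_a z_a^2=1\}$. It is smooth and irreducible, and $G=O(d+1,\mathbb C)$ acts transitively on it. The $Y_j$ extend to $Q$ as homogeneous harmonic polynomials, and so $M_n$ extends to $Q^n$. Let $\mathcal W$ be the complex span of the $Y_j$. It is $G$-invariant and contains no nonzero constant.

A property holds *generically* if it holds outside a proper algebraic subset. Such a subset of $Q^n$ meets $(\mathbb S^d)^n$ in a null set, so generic properties hold almost surely for our samples. We use without further comment generic smoothness, and Chevalley's theorems on constructible images and on the upper semicontinuity of fibre dimension.

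For $p\in\mathcal W$, let $\operatorname{Crit}(p)=\{y\in Q:dp(y)=0\}$. For $x\in Q^n$ put

$$
\begin{aligned}
V(x)&=\{p\in\mathcal W:\ dp(x_i)=0\text{ for all }i\},\\
V^0(x)&=\{p\in\mathbb C\oplus\mathcal W:\ p(x_i)=0,\ dp(x_i)=0\text{ for all }i\}.
\end{aligned}
$$

Let $v_n$ and $v_n^0$ be their generic, and hence minimal, dimensions. Let $U_n$ be the Zariski open set where $\dim V(x)=v_n$.

The space $V(x)$ is the annihilator of the range of $dM_n(x)$. Thus the Zariski closure $\Sigma_n$ of $M_n(Q^n)$ has dimension $D-v_n$. One more point imposes at most $d$ conditions, and a nonzero $p\in\mathcal W$ is not critical everywhere. Therefore

$$
v_0=D,\qquad v_{n+1}\ge v_n-d,\qquad v_{n+1}<v_n\ \text{ whenever } v_n>0. \tag{7.1}
$$

This proves Theorem 3.2 for $d=1$. For the rest of Sections 7.1 and 7.2, let $d\ge2$.

For $x\in Q^k$ and $y\in Q$, consider the three spaces

$$
\begin{aligned}
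R_1(x;y)&=\{dp(y):p\in V(x)\}\subset T_y^*Q,\\
R_2(x;y)&=\{(p(y),dp(y)):p\in V^0(x)\}\subset\mathbb C\oplus T_y^*Q,\\
R_3(x;y)&=\{\operatorname{Hess}p(y):p\in V(x,y)\}\subset\operatorname{Sym}^2T_y^*Q .
\end{aligned}
$$

The stabilizer $G_y\cong O(d,\mathbb C)$ acts irreducibly on $T_y^*Q$. The space $\operatorname{Sym}^2T_y^*Q$ is the sum of two inequivalent irreducible parts: the multiples of the metric, and the traceless forms.

The next lemma adapts the stationarity argument of Ådlandsvik [1] and of Blomenhofer and Casarotti [6]. The space $\mathcal W$ is not irreducible, so we use the stabilizer of a point in place of the whole group.

**Lemma 7.1.** *Let $R$ be one of $R_1,R_2,R_3$, and let $r_k$ be its generic dimension on $Q^k\times Q$. Then $r_{k+1}\le r_k$. If $r_{k+1}=r_k$, then $R(x;y)$ is $G_y$-invariant for generic $(x,y)\in Q^k\times Q$.*

*Proof.* The space $R(x;y)$ does not depend on the order of the $x_i$, shrinks when a point is added to $x$, and is $G$-equivariant. This gives the first claim, and by transitivity we may fix $y$.

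Suppose that $r_{k+1}=r_k$. The case $k=0$ is immediate. For $k\ge1$ and generic $x_1,\dots,x_{2k}$, inclusion and equality of dimensions give

$$
R(x_1,\dots,x_k;y)=R(x_1,\dots,x_{k+1};y)=R(x_2,\dots,x_{k+1};y)=\dots=R(x_{k+1},\dots,x_{2k};y).
$$

Hence $R(x;y)$ equals one fixed subspace for all $x$ in a nonempty Zariski open set $O$. For each $\gamma\in G_y$ the sets $O$ and $\gamma O$ intersect, so $\gamma$ preserves this subspace. ∎

The following bound for double points is of the type obtained in [6].

**Lemma 7.2.** *If $v_n^0>0$, then $(d+1)n\le D+\binom d2$.*

*Proof.* Take $R=R_2$, so that $r_k=v_k^0-v_{k+1}^0$ and $r_0=d+1$. Let $1\le k\le n$. A nonzero $p\in V^0(x)$ is nonconstant, so $p(y)\ne0$ and $dp(y)\ne0$ for generic $y$. Thus $r_k\ge1$, and the generic $R_2(x;y)$ lies in neither $\mathbb C$ nor $T_y^*Q$. It can be $G_y$-invariant only if it is the whole space.

By Lemma 7.1, each of the values $1,\dots,d$ occurs at most once among $r_0,\dots,r_n$. Therefore

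$$
D+1\ge r_0+\dots+r_n\ge(n+1)(d+1)-\binom{d+1}2,
$$

which is the claim. ∎

We now derive uniqueness from the existence of one isolated critical point. The comparison of tangent spaces is Terracini's argument, as used by Chiantini and Ciliberto [9]. Here $p$ has many critical points besides the $x_i$, so a further step is needed. For it we use double transitivity of a monodromy group, obtained as in Harris [17].

Let $\mathcal I_n=\{(x,p):x\in U_n,\ p\in V(x)\}$. This is a vector bundle over $U_n$. It is irreducible, has dimension $dn+v_n$, and is invariant under permutations of the $x_i$.

**Lemma 7.3.** *Let $N\ge3$. Suppose that, for some $(x,p)\in\mathcal I_n$, one of the $x_i$ is an isolated point of $\operatorname{Crit}(p)$. Then $v_n=D-dn$. Moreover, for generic $x\in Q^n$, every $x'\in Q^n$ with $M_n(x')=M_n(x)$ is a permutation of $x$.*

*Proof.* *Step 1: the projection $\mathcal I_n\to\mathcal W$ has dense image.* For each $i$, the pairs for which $x_i$ is isolated in $\operatorname{Crit}(p)$ form a Zariski open subset of $\mathcal I_n$. By symmetry all these subsets are nonempty, and by irreducibility they have a common point. That point is isolated in its fibre over $\mathcal W$. So the image has dimension $dn+v_n$, which is at least $D$ by (7.1). Hence $dn+v_n=D$, and the image is dense.

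*Step 2: sums of critical points.* Call $p\in\mathcal W$ *bad* if there are $x,x'\in\operatorname{Crit}(p)^n$ that are not permutations of each other and satisfy $M_n(x)=M_n(x')$. We show that a generic $p$ is not bad.

The variety $\{(y,p):dp(y)=0\}$ is a vector bundle over $Q$, of total dimension $D$. Over a nonempty Zariski open set $\mathcal W_0\subset\mathcal W$, it is therefore a covering with a finite number $\nu$ of sheets. We may assume $\nu\ge2$, since otherwise no $p\in\mathcal W_0$ is bad.

At two distinct points $y,y'$, the differentials of an element of $\mathcal W$ can be prescribed independently. Indeed, subtract a constant from $l^2l'$, where $l,l'$ are affine, $l(y)=1$, $l(y')=0$ and $l'(y)=0$. The result has differential $dl'$ at $y$ and zero at $y'$. Consequently

$$
\{(y,y',p):y\ne y',\ dp(y)=dp(y')=0\}
$$

is a vector bundle over an irreducible variety. Its part over $\mathcal W_0$ is irreducible, and hence connected. This says that the monodromy group of the covering is doubly transitive.

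On a small ball $B\subset\mathcal W_0$, label the critical points holomorphically as $y_1(p),\dots,y_\nu(p)$. Put

$$
L=\Big\{a\in\mathbb C^\nu:\ \sum_ja_j=0,\quad \sum_ja_jY(y_j(p))=0\ \text{ for all }p\in B\Big\}.
$$

By analytic continuation, $L$ is invariant under the monodromy group. A doubly transitive group acts irreducibly on $\{a:\sum_ja_j=0\}$. Since $Y$ is injective, $(1,-1,0,\dots,0)\notin L$. Thus $L=0$.

A bad $p\in B$ satisfies $\sum_ja_jY(y_j(p))=0$ for some nonzero integer vector $a$ with zero sum. As $L=0$, each such equation defines a null subset of $B$. The set of bad polynomials is constructible, so it lies in a proper algebraic subset of $\mathcal W$.

*Step 3: uniqueness.* By Steps 1 and 2, for generic $x$ the space $V(x)$ contains a polynomial $p$ that is not bad. Also for generic $x$, the point $M_n(x)$ is a smooth point of $\Sigma_n$, and the tangent space there is the range of $dM_n(x)$.

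Let $M_n(x')=M_n(x)$. The range of $dM_n(x')$ lies in the same tangent space, so $V(x)\subset V(x')$. Thus both $x$ and $x'$ lie in $\operatorname{Crit}(p)^n$. Since $p$ is not bad, $x'$ is a permutation of $x$. ∎

### 7.2. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1(b) and Theorem 3.2 for $N\ge3$.** The assumptions imply

$$
D>d\,(2N^{d-1}+1). \tag{7.2}
$$

For $d=2$ this reads $N^2+2N>4N+2$. For $N\ge d\cdot d!$ it follows from

$$
D+1\ge\frac{2N^d+d^2N^{d-1}}{d!}\ge2dN^{d-1}+d^3 .
$$

Let $n$ be the largest index with $v_n>0$. By (7.1), every $k$ with $dk<D$ is at most $n$. Hence $dn\ge D-d$, and $n\ge2N^{d-1}+1$ by (7.2). Since $2N^{d-1}\ge\binom{d+1}2$, we obtain

$$
(d+1)n\ge D-d+2N^{d-1}+1>D+\binom d2 .
$$

So $v_n^0=0$ by Lemma 7.2.

Next we show that any $p\in\mathcal W$ takes at most $2N^{d-1}$ values at its nonisolated critical points. We use Bézout's inequality in the form of [18, Proposition 2.3]: polynomials of degree at most $N$ cut out at most $eN^k$ irreducible components on an affine variety of degree $e$ and dimension $k$.

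The set $\operatorname{Crit}(p)$ is cut out on $Q$ by the polynomials $z_a\partial_bp-z_b\partial_ap$, which have degree at most $N$. The function $p$ is constant on each of its irreducible components. A generic affine hyperplane $H$ meets all the components of positive dimension. The variety $Q\cap H$ has degree two and dimension $d-1$, so $\operatorname{Crit}(p)\cap H$ has at most $2N^{d-1}$ components. This gives the asserted bound.

Suppose that the hypothesis of Lemma 7.3 fails. Since $n>2N^{d-1}$, every $(x,p)\in\mathcal I_n$ then satisfies $p(x_i)=p(x_j)$ for some $i\ne j$. By irreducibility, one of these equations holds on all of $\mathcal I_n$. By symmetry, all of them do. For any $x\in U_n$ and any nonzero $p\in V(x)$, the function $p-p(x_1)$ is then a nonzero element of $V^0(x)$. This contradicts $v_n^0=0$.

So Lemma 7.3 applies. Almost every sample of size $n$ is recoverable, and hence so is almost every smaller sample. This proves Theorem 3.1(b). Moreover $v_n=D-dn$ and $v_{n+1}=0$, and (7.1) then forces $v_k=\max\{D-dk,0\}$ for all $k$. This proves Theorem 3.2. ∎

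**Proof of the remaining cases, $d=2$ and $N\le2$.** Apply Lemma 7.1 to $R_1$. The differences $v_k-v_{k+1}\in\{0,1,2\}$ are nonincreasing, take the value one at most once, and vanish only when $v_k=0$. This gives Theorem 3.2.

For Theorem 3.1(b), the case $N=1$ concerns a single point and is trivial. For $N=2$ it suffices to treat $n=3$. Let $l$ be an affine function whose zero set is the plane through three distinct points $x_1,x_2,x_3$. If $M_3(x')=M_3(x)$, then $\sum_il(x_i')^2=\sum_il(x_i)^2=0$. So the $x_i'$ lie on the circle through the $x_i$, and the two triples have the same trigonometric moments of order at most two on that circle. The argument of Section 2.3 applies unless $e_1=0$, that is, unless the triangle is equilateral. ∎

**Proof of Theorem 3.1(c).** Take $R=R_3$. We first show that $r_k\ge1$ whenever $v_{k+1}>0$.

Fix a generic $x\in Q^k$. Near a generic $y$, the spaces $V(x,y)$ form a vector bundle of rank $v_{k+1}$. Let $y\mapsto p_y$ be a local section. Differentiating $dp_y(y)=0$ in a direction $\xi$ gives

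$$
d(\partial_\xi p_y)(y)=-\operatorname{Hess}p_y(y)\,\xi .
$$

If $r_k=0$, every derivative of a section is again a section, so $V(x,y)$ is locally independent of $y$. Its elements are then critical on an open set, which forces $v_{k+1}=0$.

Put $b=\binom{d+1}2=\dim\operatorname{Sym}^2T_y^*Q$. The assumption gives $d(n+b-1)<D$, so the $b$ numbers $r_{n-1},\dots,r_{n+b-2}$ are positive. Either $r_{n-1}=b$, or two consecutive ones are equal. In both cases there is $k\ge n-1$ for which the generic $R_3$ is a nonzero $G_y$-invariant subspace. Every such subspace contains a nondegenerate form.

Deleting points from $x$ only enlarges $R_3$. Hence some $(x,p)\in\mathcal I_n$ has a nondegenerate, and therefore isolated, critical point at $x_n$. Lemma 7.3 completes the proof. ∎

**Proof of Theorem 3.1(a).** Here we work over the real numbers. Suppose first that the generic rank of $dM_n$ is less than $dn$, as it is when $dn>D$. By the constant rank theorem, the fibre through almost every point has positive dimension.

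It remains to consider $dn=D$, with $M_n$ a local diffeomorphism almost everywhere. Let $K$ be the image of the tuples that have a repeated point. It is compact and semialgebraic, of dimension at most $d(n-1)\le D-2$. So $\Omega=\mathbb R^D\setminus K$ is connected.

Permutations act freely on $M_n^{-1}(\Omega)$. The quotient is a $D$-dimensional manifold without boundary, which $M_n$ maps properly into $\Omega$. The image is bounded, so this map has degree zero modulo two. Every regular value thus has an even number of unordered preimages.

The set $K$ is null, and so is the set of critical values, by Sard's theorem. Their preimages are null because $M_n$ is a local diffeomorphism almost everywhere. Almost every configuration therefore shares its image with a different one. ∎

### 7.3. Proof of Lemma 4.2

The proof is in the spirit of Kovrijkine's treatment of the Logvinenko–Sereda theorem [21] and of Yomdin's discrete Remez inequality [24]. We use two published results.

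* **The Remez inequality** [8]. If $B\subset\mathbb R^d$ is a ball, $E\subset B$ is measurable and $P$ is a polynomial of degree at most $k$, then $\sup_B|P|\le(4d|B|/|E|)^k\sup_E|P|$.
* **The $\varepsilon$-net bound** [7]. Consider a class of sets of VC dimension at most $v$, and $m'\ge\max\{v,8/\varepsilon\}$ independent points from one distribution. The probability that they all miss some set of the class having probability greater than $\varepsilon$ is at most $2(2em'/v)^v2^{-\varepsilon m'/2}$.

Let $\Xi$ be a maximal $1/N$-separated subset of $\mathbb S^d$. The caps of radius $1/N$ around its points cover the sphere, and

$$
|\Xi|\le CN^d,\qquad \sum_{a\in\Xi}\beta(a,y)^{-d-1}\le C,\qquad \int\beta(a,y)^{-d-1}d\sigma(y)\le CN^{-d}. \tag{7.3}
$$

Put $b=9d$. We shall choose an integer $k_0\ge2be^3$ first, and $C_0$ afterwards. In Steps 1–3, the constants $c,C$ depend on neither.

*Step 1: local approximation.* Let $F\in\Pi_{2N}$ be nonnegative, and let $a\in\Xi$. Define $\widetilde F(u)=F(\exp_a(u/N))$ for $u\in\mathbb R^d$, and let $P_k$ be its Taylor polynomial of degree $k$ at zero.

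For a unit vector $\theta$, the function $\varphi(t)=\widetilde F(t\theta)$ is a trigonometric sum with frequencies in $[-2,2]$. By (2.2), $|\varphi(t)|\le CF^*(a)(1+|t|)^{2d+2}$ for real $t$. Apply the maximum principle to the bounded functions $\varphi(z)e^{\pm2iz}(z\pm i)^{-2d-2}$ in the upper and lower half-planes. This gives $|\varphi(z)|\le CF^*(a)e^{3|z|}$ for all complex $z$. Cauchy's estimates on $|z|=k$ now yield

$$
|\widetilde F(u)-P_k(u)|\le C(e^3/k_0)^kF^*(a)\qquad\text{for }|u|\le k/k_0. \tag{7.4}
$$

*Step 2: a random Remez inequality.* Let $k_0\le k\le k_0N$ and $B_k=\{u:|u|\le k/k_0\}$. The map $u\mapsto\exp_a(u/N)$ identifies $B_k$ with a cap of radius at most one. Let $u_i\in B_k$ be the coordinates of the sample points in this cap. Call the level $k$ *successful at $a$* if

$$
\sup_{B_k}|P|\le b^k\max_i|P(u_i)|\qquad\text{for every polynomial }P\text{ of degree at most }k .
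$$

By the Remez inequality, the set $\{u\in B_k:|P(u)|\ge b^{-k}\sup_{B_k}|P|\}$ has at least half the volume of $B_k$. It therefore has probability at least $c$ under the uniform law on the cap. Each such set is the set where a polynomial of degree at most $2k$ is nonnegative, so these sets form a class of VC dimension at most $(2k+1)^d$. The level is successful if the sample meets all of them.

The number of points in the cap is binomial, with mean at least $cC_0(k/k_0)^d$. Apply Chernoff's bound to this number, and then the $\varepsilon$-net bound conditionally on it. For any prescribed $\Lambda>0$, we obtain

$$
\mathbb P(k\text{ is not successful at }a)\le e^{-\Lambda k^d}, \tag{7.5}
$$

provided that $C_0$ is large in terms of $d$, $k_0$ and $\Lambda$.

Let $k_a$ be the least successful level at $a$, and set $k_a=k_0N$ if there is none. Let $\mathcal E$ be the event that every $a\in\Xi$ has a successful level. On $\mathcal E$, inequality (7.4) and the choice $k_0\ge2be^3$ give

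$$
\sup_{\rho(a,y)\le1/N}F(y)\le b^{k_a}\max_{i:\,N\rho(a,X_i)\le k_a}F(X_i)+C2^{-k_0}F^*(a). \tag{7.6}
$$

*Step 3: the weight.* Define $\omega_0>0$ by

$$
\omega_0(y)^{-1}=\sum_{a\in\Xi}(2b)^{k_a}\beta(a,y)^{-d-1}.
$$

Then $\omega_0(y)\le\beta(y,z)^{d+1}\omega_0(z)$ for all $y,z$, and $\omega_0(a)\le(2b)^{-k_a}$ for $a\in\Xi$. On $\mathcal E$, summing (7.6) over the caps gives

$$
\int F\omega_0\,d\sigma\le CN^{-d}\sum_{i=1}^mF(X_i)\sum_{a\in\Xi}2^{-N\rho(a,X_i)}+C2^{-k_0}N^{-d}\sum_{a\in\Xi}\omega_0(a)F^*(a).
$$

The inner sum in the first term is bounded, by (7.3). For the second term, (7.3) gives

$$
N^{-d}\sum_{a\in\Xi}\omega_0(a)F^*(a)\le\int F(y)\omega_0(y)\sum_{a\in\Xi}\beta(a,y)^{-d-1}d\sigma(y)\le C\int F\omega_0\,d\sigma .
$$

Fix $k_0$, depending only on $d$, so that the second term is at most half of the left side. On $\mathcal E$ we then have, simultaneously for all $F$,

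$$
\int F\omega_0\,d\sigma\le CN^{-d}\sum_{i=1}^mF(X_i).
$$

*Step 4: the probability.* Choose $\Lambda$ large, and then $C_0$ so that (7.5) holds. Using (7.5) at the last level, and then summing it over the levels, we get

$$
\mathbb P(\mathcal E^c)\le CN^de^{-\Lambda(k_0N)^d}\le\tfrac14,\qquad \mathbb E\,(2b)^{k_a}\le2(2b)^{k_0}.
$$

By (7.3) and Markov's inequality, $\int\omega_0^{-1}d\sigma\le C(2b)^{k_0}$ with probability at least $3/4$. A constant multiple of $\omega_0$ is the required weight. ∎

### 7.4. Proof of Theorem 4.1

We first show that $O(D)$ points are enough to spread the moment vector over all $D$ dimensions.

**Lemma 7.4.** *Let $m$ and $X_1,\dots,X_m$ be as in Lemma 4.2. There is an event of probability at least $1/2$, conditionally on which $M_m(X_1,\dots,X_m)$ has a Lebesgue density bounded by $(C/m)^{D/2}$.*

*Proof.* For $p\in\Pi_N$ we have $|\nabla p|^2=\sum_{a<b}(z_a\partial_bp-z_b\partial_ap)^2\in\Pi_{2N}$. Lemma 4.2 therefore gives, with probability at least $1/2$, the matrix inequality

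$$
\frac1m\sum_{i=1}^mA(X_i)A(X_i)^\top\ \succeq\ \Gamma:=\int\omega\,AA^\top d\sigma .
$$

Let $u_1,\dots,u_D$ be an orthonormal eigenbasis of $\Gamma$. By (2.1), the functions $|A^\top u_j|^2$ are probability densities whose sum is $D$. Jensen's inequality gives

$$
\log\det\Gamma=\sum_j\log\int\omega\,|A^\top u_j|^2d\sigma\ge D\int\log\omega\,d\sigma\ge-D\log\int\omega^{-1}d\sigma\ge-CD .
$$

Since $\lambda_j\ge\ell_j^2$, the event

$$
E=\Big\{\det\big(dM_m\,dM_m^\top\big)^{1/2}\ge(m/C)^{D/2}\prod_j\ell_j\Big\}
$$

has probability at least $1/2$.

Now fix $t\in\mathbb R^D$. The regular points of the fibre $M_m^{-1}(t)$ form a submanifold of $[-1,1]^{(d+1)m}$ of dimension $q=dm-D$. By the Cauchy–Binet formula, the absolute Jacobians of its projections to the coordinate $q$-planes sum to at least one.

Fix one such projection and a point of its target. The preimages at which the Jacobian is nonzero are nondegenerate solutions of $m$ quadratic equations, $q$ linear equations, and $D$ equations of degrees $\ell_j$. By Bézout's theorem there are at most $2^m\prod_j\ell_j$ of them. The area formula thus bounds the volume of the submanifold by

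$$
2^{(d+1)m}\,2^q\,2^m\prod_j\ell_j\le C^m\prod_j\ell_j .
$$

By the coarea formula, the conditional density of $M_m$ given $E$ is at most $C^m(m/C)^{-D/2}$, since the products of the degrees cancel. As $m\le CD$, the claim follows. ∎

**The upper bound in (a).** We compare the entropies of two sums, as is done for random walks in [20]. Write $\operatorname{Ent}$ for differential entropy and $I$ for mutual information. The standard inequalities used below can be found in [11]. We may assume that $n/D$ exceeds a large constant, since $\Delta_{n,N}\le1$. Put

$$
k=\lceil n/2\rceil,\qquad M=\sum_{i\le n}Y(X_i),\qquad R=\sum_{i>k}Y(X_i).
$$

Because $f\ge\delta$, each $X_i$ with $i>k$ can be generated by first tossing a coin. With probability $\delta$ it is drawn from $\sigma$, and otherwise from the remaining part of its law. Group the points drawn from $\sigma$ into consecutive blocks of size $m$. Call a block *good* if it belongs to the event of Lemma 7.4.

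Let $\mathcal G$ record the coins and which blocks are good, and let $J$ be the number of good blocks. Since $m\asymp D$, two applications of Chebyshev's inequality give

$$
\mathbb P(Jm<cn)\le CD/n. \tag{7.7}
$$

Condition on a value of $\mathcal G$ with $Jm\ge cn$. The blocks and the other points remain independent, and the law of $X_1,\dots,X_k$ is unchanged. The sum over a good block has entropy at least $\frac D2\log(m/C)$. The entropy power inequality states that $\exp(2\operatorname{Ent}/D)$ is superadditive over independent summands. Adding further independent summands cannot lower entropy, so

$$
\operatorname{Ent}(R)\ge\tfrac D2\log(Jm/C)\ge\tfrac D2\log(cn).
$$

Let $\tau=\operatorname{tr}\operatorname{Cov}(M\mid\mathcal G)/(nD)$. By (2.1), $\mathbb E\tau\le1$. Gaussian laws maximize entropy for a given covariance, so $\operatorname{Ent}(M)\le\frac D2\log(2\pi e\,n\tau)$. The variables $X_1,\dots,X_k$ are independent and enter symmetrically. Still conditionally on $\mathcal G$, it follows that

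$$
k\,I(X_1;M)\le I(X_1,\dots,X_k;M)=\operatorname{Ent}(M)-\operatorname{Ent}(R)\le\tfrac D2\log(C\tau)\le CD\tau .
$$

By Pinsker's inequality, the conditional laws of $(X_1,M)$ and $(X_0,M)$ are within $C\sqrt{D\tau/n}$ in total variation. Averaging over $\mathcal G$ and using (7.7), we obtain $\Delta_{n,N}\le C\sqrt{D/n}$. ∎

**The lower bound in (a).** We use the inner product statistic of [13, 19]. Let

$$
S(x,t)=\frac{\langle Y(x),\,t-\mathbb EM\rangle}{\sqrt{nD}},\qquad M'=M-Y(X_1)+Y(X_0).
$$

The pair $(X_0,M')$ has the law of $(X_1,M)$. By (2.1),

$$
S(X_0,M')-S(X_0,M)=\xi\sqrt{D/n},\qquad\text{where}\quad \xi=1-\frac{\langle Y(X_0),Y(X_1)\rangle}{D}\in[0,2].
$$

Therefore

$$
\pi\Delta_{n,N}\ge\mathbb E\Big[\arctan\big(S(X_0,M)+\xi\sqrt{D/n}\big)-\arctan S(X_0,M)\Big].
$$

The integrand is nonnegative, so at the cost of a factor $\delta$ we may take $X_0$ to be uniform. Then $\mathbb E\,S(X_0,M)^2=\mathbb E|M-\mathbb EM|^2/(nD)\le1$.

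If $X_1$ were uniform, $\xi$ would have mean one, and so it would be at least $1/2$ with probability at least $1/3$. Under $f$ this probability is at least $\delta/3$. By Chebyshev's inequality, with probability at least $\delta/6$ we have both $\xi\ge1/2$ and $|S(X_0,M)|\le\sqrt{6/\delta}$. On this event the integrand is at least $c\min\{1,\sqrt{D/n}\}$. ∎

**Proof of (b).** Let $d(n-1)<D$. By (7.1), $v_n<v_{n-1}$, so $\dim\Sigma_n>\dim\Sigma_{n-1}$. For each fixed $x_0$, the condition $M_n(x)-Y(x_0)\in\Sigma_{n-1}$ then defines a proper algebraic subset of $Q^n$. Thus $M-Y(X_0)\in\Sigma_{n-1}$ has probability zero, whereas $M-Y(X_1)\in\Sigma_{n-1}$ always holds. Hence $\Delta_{n,N}=1$.

Let $d(n-1)\ge D$. By Theorem 3.2, $M_{n-1}$ is a submersion almost everywhere, so $M-Y(X_1)$ has a Lebesgue density. The pair $(X_1,M)$ then has a joint density, and its law is absolutely continuous with respect to the product of its marginals. Hence $\Delta_{n,N}<1$. ∎

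### 7.5. Proof of Corollary 5.1

We have $D\asymp n^\alpha$, and $\alpha-1$ has the sign of $d^2-s(2r-3d)$. For $s\ge1$ and $d\le2$ this is negative. For $s<1$ it equals $d^2-s(d+4)$, which changes sign at $s^*=d^2/(d+4)$.

Thus $D/n\to\infty$ for $s<s^*$, and $D/n\to0$ for $s>s^*$. At $s=s^*$, the ratio $D/n$ tends to $2(3\pi)^{-1/3}<1$ on the circle and to $(8\pi)^{-1/2}<2$ on the sphere. The claims now follow from Proposition 2.1 and Theorems 3.1 and 4.1. ∎
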